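\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\DeclareMathOperator{\Disc}{Disc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\minstop}{\textup{\textsc{MinStop}}}
\newcommand{\minzp}{\textup{\textsc{MinTrap}}$_{\mathrm{ZP}}$}
\newcommand{\Star}{\mathsf{Star}}
\newcommand{\Wheel}{\mathsf{Wheel}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\title{On the Hardness of Approximating Stopping and Trapping Sets\\
of Cyclic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce the stopping distance of an arbitrary Tanner graph to that of a
single circulant parity-check matrix, in deterministic polynomial time and
with approximation preserved. Hence, for every $\epsilon>0$, it is NP-hard to
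approximate the stopping distance of an $n\times n$ circulant of row weight
at most $n^\epsilon$ within $2^{(\log n)^{1-\epsilon}}$. The circulant may
also be required either to have no cycles of length four, or to define a code
of rate at least $1-\epsilon$. Zyablov--Pinsker trapping sets behave
differently. Their minimum size has a closed form for circulants without
cycles of length four, and is NP-hard to approximate within
$n^{1/2-\epsilon}$ for general circulants.
\end{abstract}

\section{Introduction}

The error-floor of a low-density parity-check (LDPC) code is governed by
small configurations in its Tanner graph. On the Binary Erasure Channel (BEC)
these are the \emph{stopping sets}~\cite{di}, and on other channels they are
various kinds of \emph{trapping sets}~\cite{rich}. One way to keep such
configurations under control is to impose symmetry. In a \emph{cyclic} LDPC
code, such as a two-dimensional finite-geometry code~\cite{klf}, the checks
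can be taken to be the cyclic shifts of one sparse vector, usually chosen so
that the graph has no cycles of length four. This structure has been used to
bound both stopping sets~\cite{hehn} and trapping sets~\cite{huang}.

For unstructured graphs, these quantities are intractable. Krishnan and
Shankar~\cite{ks} proved that computing the stopping distance is NP-hard.
Krishnan and Chandran~\cite{kc} excluded approximation within
$2^{(\log n)^{1-\epsilon}}$, unless NP has quasi-polynomial time algorithms.
McGregor and Milenkovic~\cite{mm} gave hardness results for stopping sets and
for the trapping sets of several decoders, including the Zyablov--Pinsker
(ZP) decoder. They also pointed out that hardness is known for few
\emph{families} of codes. Later work treats further kinds of trapping
sets~\cite{db} and the minimum distance of regular codes~\cite{jia}. All these
reductions place different gadgets in different parts of the graph. A
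circulant leaves no such freedom, since a check imposed at one position is
imposed at every position. We ask which of the hardness results survive this
symmetry.

We make three contributions. First, we show that the stopping distance of a
circulant is as hard to compute, and to approximate, as that of an arbitrary
Tanner graph. The reduction works for every sufficiently large prime length.
It also works for every sufficiently large length $2^k-1$ with $k$ even, and
there it produces no cycles of length four. Second, we show that the hardness
persists at row weight $n^\epsilon$ and, if cycles of length four are allowed,
at rate close to one. Third, we separate stopping sets from trapping sets.
The smallest ZP-trapping set of a general circulant is hard to approximate
within a polynomial factor. Without cycles of length four, however, a
smallest one can be read off from a column of the matrix, while stopping sets
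remain hard.

We know of no earlier hardness result for stopping or trapping sets of
circulants. The closest work concerns other translation-invariant problems:
cliques in circulant graphs~\cite{cgv}, recognition of sumsets~\cite{afsw},
and shortest vectors in cyclic lattices~\cite{wan}. From Codenotti, Gerace and
Vigna~\cite{cgv} we take the idea of placing an instance on residues that
satisfy no short linear relation. From the theory of unique sums, which goes
back to Straus~\cite{straus} (see Bedert~\cite{bedert}), we take
\emph{balanced sets}, in which every element is the midpoint of two others.
The new step is to design a set $D$ whose small stopping sets are close to
unions of translates of $D$, and to use the sums $d+d$ to dictate which
translates occur together.

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:known}
lists the known results that we use. Section~\ref{sec:main} gives the
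reductions, which Section~\ref{sec:sparse} specializes to sparse and high-rate
codes. Section~\ref{sec:floor} treats the error-floor,
Section~\ref{sec:easy} the tractable cases, and Section~\ref{sec:conc} the
questions that remain.

\section{Definitions and Problem Formulation}\label{sec:def}

A Tanner graph $G=(L\cup R,E)$ has variable nodes $L$ and check nodes $R$. For
$S\subset L$, let $\Gamma(S)$ be its neighborhood and $G_S$ the subgraph
induced by $S\cup\Gamma(S)$. A check in $\Gamma(S)$ is \emph{even} or
\emph{odd} according to its degree in $G_S$. For $x\in S$, let $\Disc_S(x)$ be
the number of even checks adjacent to $x$ minus the number of odd ones. The
following notions are equivalent to those in~\cite{mm}.

\begin{definition}[Stopping and Trapping Sets]
Let $S\subset L$ be non-empty. It is a \emph{stopping set} if no check has
degree one in $G_S$. It is a \emph{ZP-trapping set} of a left-regular graph if
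$\Disc_S(x)\ge0$ for all $x\in S$. It is an \emph{$(a,b)$-trapping set} if
$|S|=a$ and exactly $b$ checks are odd. It is \emph{good} if at least half of
$\Gamma(S)$ is even, and a \emph{majority trapping set} if both $S$ and
$L\setminus S$ are good.
\end{definition}

The \emph{stopping distance} $\kappa(G)$ is the smallest size of a stopping
set.

\begin{definition}[Circulants]
Let $A$ be a cyclic group of order $n$, and let $D\subset A$. The
\emph{circulant} $G(A,D)$ has a copy of $A$ on each side, and the variable $x$
is adjacent to the checks $x+d$, $d\in D$. Its \emph{length} is $n$ and its
\emph{weight} is $\ell=|D|$.
\end{definition}

The binary code defined by a circulant is cyclic. The degree of a check $z$ in
$G_S$ is the number of representations $z=s+d$ with $s\in S$ and $d\in D$.
The graph has no cycles of length four if and only if $D$ is a \emph{Sidon
set}, meaning that $d_1+d_2$ determines the multiset $\{d_1,d_2\}$.
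Equivalently, each non-zero element has at most one representation $d-d'$.

Our main reduction passes through two auxiliary objects.

\begin{definition}[Rule Systems]
A \emph{rule} on a finite set $V$ is a pair $(v,W)$ with $v\in V$ and
$W\subset V\setminus\{v\}$. A set $\Sigma\subset V$ is \emph{closed} under a
system of rules if $\Sigma\cap W\ne\emptyset$ for every rule $(v,W)$ with
$v\in\Sigma$.
\end{definition}

The stopping sets of a Tanner graph are the non-empty closed sets of the rules
$(v,\Gamma(c)\setminus\{v\})$, $(v,c)\in E$.

\begin{definition}[Shift Systems]
A \emph{shift system} in $\Z_m$ is a list of subsets of
$\Z_m\setminus\{0\}$. A set $X\subset\Z_m$ is \emph{closed} if
$(x+T)\cap X\ne\emptyset$ for every $x\in X$ and every $T$ in the list.
\end{definition}

\paragraph{Complexity Conventions:} A circulant is given by its full matrix,
so polynomial time means polynomial in $n$. To $\alpha$-approximate a minimum
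$\mathrm{OPT}$ is to output a number between $\mathrm{OPT}$ and
$\alpha\,\mathrm{OPT}$. Hardness of this task implies hardness of finding an
approximately smallest set. All reductions are deterministic.

\paragraph{Our Results:} We study two problems on circulants.
\begin{enumerate}
\item \minstop: Determine the stopping distance
(Theorems~\ref{th:embed} and~\ref{th:sparse}).
\item \minzp: Determine the smallest size of a ZP-trapping set
(Theorem~\ref{th:zp} and Proposition~\ref{pr:easy}).
\end{enumerate}

\section{NP-hard Problems and Known Constructions}\label{sec:known}

\begin{enumerate}
\item \textbf{Minimum Monotone Satisfying Assignment, MMSA:} Given a formula
of size $N$ built from AND and OR gates, find the least number of true
variables in a satisfying assignment. For every $\epsilon>0$, this is NP-hard
to approximate within $2^{(\log N)^{1-\epsilon}}$~\cite{ds}.

\item \textbf{Clique:} Given a graph and an integer $r\ge3$, it is NP-hard to
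decide whether the graph has a clique on $r$ vertices~\cite{karp}.

\item \textbf{Sidon Sets:} A Sidon set of $r$ integers in $[0,O(r^2)]$ can be
constructed in time polynomial in $r$~\cite{et}. For $q=4^j+2^j+1$, the Singer
difference set is a Sidon set of size $2^j+1$ in $\Z_q$, constructible in time
polynomial in $q$. Its circulant has rank $3^j+1$ over
$\mathbb F_2$~\cite{gm}.

\item \textbf{Independent Residues:} Extend a map $\phi:U\to\Z_m$ linearly to
$\Z^U$, whose unit vectors we denote by $\one_u$. Call $\phi$
\emph{independent} if $\phi(z)\ne0$ whenever $0<\|z\|_1\le8$. If
$m>8(2|U|+1)^8$, such a map can be found by choosing its values one at a time.
Indeed, there are at most $(2|U|+1)^8$ vectors $z$, and each forbids at most
eight values for the last element of its support.
\end{enumerate}

\section{Hardness of Approximation Results}\label{sec:main}

\subsection{Hardness of Approximation for \minstop}

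\begin{theorem}\label{th:embed}
There is an absolute constant $c$ with the following property. Consider a rule
system with at most $N$ elements and at most $N$ rules, $N\ge2$, that has a
non-empty closed set. Let $\sigma$ be the smallest size of such a set. Let
$n\ge N^c$ be a prime, or be equal to $2^k-1$ with $k$ even. Then one can
compute, in time polynomial in $n$, a set $D\subset\Z_n$ and a positive
integer $\Lambda$ such that $|D|,\Lambda\le(N\log n)^{O(1)}$ and
\[
\Lambda\left(\sigma-\tfrac23\right)\le\kappa(G(\Z_n,D))\le\Lambda\sigma .
\]
In the second case, $G(\Z_n,D)$ has no cycles of length four.
\end{theorem}

In particular, the stopping distance of any Tanner graph is recovered exactly
as $\lceil\kappa(G(\Z_n,D))/\Lambda\rceil$. The proof uses two constructions.
The $\Star$ turns a rule system into a shift system, and the $\Wheel$ turns a
shift system into one circulant.

\subsubsection{The $\Star$}

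Let $f=36N^2$ and $U=V\times\Z_f$, and let $\phi:U\to\Z_m$ be independent. An
\emph{arc} is a pair $(u,u')$ of distinct elements of $U$. It has tail $u$,
head $u'$, and \emph{shift} $\phi(u')-\phi(u)$. For $i\in\Z_f$, put
\[
\Star_i=\{((v,j),(v,i)):v\in V,\ j\ne i\}\cup\{((v,i),(v,i+1)):v\in V\}.
\]
For a rule $\rho=(v,W)$, obtain $\Star_{\rho,i}$ from $\Star_i$ by deleting
the arcs with tail in $\{v\}\times\Z_f$ and adding all arcs $((v,j),(w,i))$
with $j\in\Z_f$ and $w\in W$. This gives one family of $f$ stars for each
rule, in addition to the family $(\Star_i)_i$. Every head in the $i$th star of
a family has second coordinate $i$ or $i+1$. Hence a given head occurs in at
most two stars of a family.

The shift system contains, for each star, the set of shifts of its arcs.

\begin{lemma}\label{lem:star}
The smallest size $\tau_0$ of a non-empty closed set of this shift system
satisfies $f(\sigma-\frac12)\le\tau_0\le f\sigma$.
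\end{lemma}

\begin{proof}
If $\Sigma$ is closed, then in every star each element of $\Sigma\times\Z_f$
is the tail of an arc with head in $\Sigma\times\Z_f$. Thus
$\phi(\Sigma\times\Z_f)$ is closed, and $\tau_0\le f\sigma\le fN$.

Now let $X$ be closed, with $|X|=\tau_0$. Call an arc \emph{open at} $x\in X$
if $x$ plus its shift lies in $X$. Every star has an open arc at every
$x\in X$. Say that $x$ has \emph{type} $u$ if at most $8N$ of the arcs open at
$x$ have a tail other than $u$.

\emph{Claim.} If $Y\subset U$ consists of at least $f/4$ heads of arcs open at
one point $x\in X$, then some point of $X$ has a type in $Y$.

To prove this, fix for each $h\in Y$ an arc $(u_h,h)$ open at $x$, and put
$x_h=x+\phi(h)-\phi(u_h)\in X$. Consider the pairs formed by an $h\in Y$ and an
arc $(u,u')$ open at $x_h$ with $u\ne h$. Such a pair gives a point
$x+\phi(z)\in X$, where
\[
z=\one_h-\one_{u_h}+\one_{u'}-\one_u .
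\]
By independence, the point determines $z$. The coordinate $z_h$ is positive,
and $z$ has at most two positive coordinates. So there are at most two choices
for $h$, and $h$ and $z$ determine the arc. The number of pairs is therefore
at most $2|X|\le2fN$. Some $h\in Y$ lies in at most $8N$ of them, and then
$x_h$ has type $h$. The claim follows.

Let $\Sigma$ be the set of $v\in V$ such that some point of $X$ has a type in
$\{v\}\times\Z_f$. At any point, the stars $\Star_i$ supply open arcs with at
least $f/2$ distinct heads, so $\Sigma\ne\emptyset$ by the claim.

Let $x$ have type $u=(v,j)$. In each family, at most $16N$ stars contain an
arc that is open at $x$ and has a tail other than $u$. So at least $f-16N$
stars contain an open arc with tail $u$. For the family of a rule $(v,W)$,
this gives at least $f-16N\ge f/4$ distinct heads in $W\times\Z_f$, and the
claim shows that $\Sigma$ meets $W$. Hence $\Sigma$ is closed and
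$|\Sigma|\ge\sigma$.

For the family $(\Star_i)_i$, the same count shows that $X$ contains at least
$f-16N-1$ points of the translate $x-\phi(u)+\phi(\{v\}\times\Z_f)$. By
independence, translates belonging to different $v$ share at most one point.
Using $\sigma\le N$ elements of $\Sigma$, we obtain
\[
|X|\ge\sigma(f-16N-1)-\binom\sigma2\ge f\sigma-18N^2
=f\left(\sigma-\tfrac12\right).\qedhere
\]
\end{proof}

\subsubsection{The $\Wheel$}

We refer to the two cases of Theorem~\ref{th:embed} as the \emph{prime} case
and the \emph{primitive} case. Let $K=\{0\}$ in the prime case and
$K=\{0,n/3,2n/3\}$ in the primitive case. Apply Lemma~\ref{lem:star} in
$\Z_n/K$, and lift each shift arbitrarily to $\Z_n$. In the primitive case,
add the set $\{n/3\}$ to the system. The closed sets of the resulting system
in $\Z_n$ are the preimages of the closed sets in $\Z_n/K$. The smallest
non-empty one has size
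\[
\tau=|K|\,\tau_0\le P,\qquad\text{where } P=3fN .
\]

We need distinct residues $b_i\in\Z_n$ and elements $g_i\in K$, indexed by a
set $I\ni0$ of size $O(\log n)$, such that $b_0=g_0=0$ and
\begin{equation}\label{eq:bal}
\text{for each $i$ there are $j,j'\ne i$ with } 2b_i=b_j+b_{j'} .
\end{equation}
In the prime case we take $g_i=0$ and a standard balanced set, consisting of
$0$ and the residues $\pm\lfloor n/2^j\rfloor$, $1\le j\le\log_2n$. It
contains $\pm1$, and $2\lfloor n/2^j\rfloor$ is the sum of
$\lfloor n/2^{j-1}\rfloor$ and either $0$ or $-1$. Together with symmetry and
$0=1+(-1)$, this gives~\eqref{eq:bal}. In the primitive case we take $I=\Z_k$,
\[
b_i=(-2)^i-1,\qquad g_i=(i\bmod2)\,n/3 .
\]
These are well defined because $k$ is even, and $2b_i=b_{i+1}+b_{i+2}$.

For a set $T$ of the shift system, $\Wheel(T)$ is a collection of affine forms
over $\Z_n$ in the variables $t$ and $w_\delta,y_\delta,y'_\delta$,
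$\delta\in T$. It consists of the \emph{hub} $t$ and, for each $\delta\in T$,
the two \emph{opposite spokes}
\[
\{t+w_\delta+b_iy_\delta+g_i:i\in I\},\qquad
\{t-w_\delta-\delta+b_iy'_\delta+g_i:i\in I\}.
\]
Let $\gamma$ be the largest size of a wheel. For each $T$ we take
$M=24\gamma^2P^2$ copies of $\Wheel(T)$, all wheels having disjoint sets of
variables. The total number $\ell$ of forms satisfies
$M\le\ell\le(N\log n)^{O(1)}$. Distinct forms have distinct linear parts.

\begin{lemma}\label{lem:generic}
If $c$ is large enough, one can assign values to the variables in polynomial
time so that the following holds. Whenever two signed sums of at most four
forms each, with repetition allowed, have the same value, they have the same
linear part.
\end{lemma}

\begin{proof}
It suffices to give a non-zero value to each signed sum of at most eight forms
whose linear part is non-zero. There are at most $(2\ell+1)^8$ such sums.
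Assign the variables in order. If the last variable of a sum has coefficient
$\lambda\ne0$, the sum forbids at most $\gcd(\lambda,n)$ values of that
variable. In the prime case this is one value.

In the primitive case, $\lambda$ is a signed sum of at most $16$ powers of
two. Their exponents, taken modulo $k$, leave a cyclic gap of length at least
$k/16$. After multiplication by a power of two, which is a unit, all exponents
lie in $[0,15k/16]$. The product is then represented by a non-zero integer of
absolute value at most $16\cdot2^{15k/16}$. Hence
$\gcd(\lambda,n)\le32n^{15/16}$.

In both cases a permitted value exists if $n^{1/16}>32(2\ell+1)^8$. This holds
for all $n\ge N^c$ when $c$ is large enough.
\end{proof}

Let $D$ be the set of values of the forms. These values are distinct, so
$|D|=\ell$, and we identify each form with its value. A linear part
\emph{involves} a wheel if some variable of that wheel has a non-zero
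coefficient. For distinct $e,e'\in D$, the linear part of $e-e'$ involves at
most two wheels, one of which is the wheel of $e$. Lemma~\ref{lem:generic}
therefore gives
\begin{equation}\label{eq:diff}
|\{(e,e')\in D^2:e-e'=z\}|\le2\gamma\qquad\text{for all } z\ne0 .
\end{equation}

\begin{lemma}\label{lem:complete}
If $X$ is non-empty and closed, then $X+D$ is a stopping set. Consequently
$\kappa(G(\Z_n,D))\le\ell\tau$.
\end{lemma}

\begin{proof}
A check adjacent to $X+D$ has the form $x+e+d$, with $x\in X$ and $d,e\in D$.
If $e\ne d$, it has the two neighbors $x+e$ and $x+d$. If $e=d$, it suffices
to write $2d=\delta+e_1+e_2$ with $x+\delta\in X$, $e_1,e_2\in D$ and
$e_2\ne d$. The second neighbor is then $x+\delta+e_1$.

If $d$ lies on a spoke, \eqref{eq:bal} provides $e_1,e_2$ on the same spoke,
with $\delta\in K$, and $X$ is invariant under $K$. If $d$ is the hub of a
copy of $\Wheel(T)$, choose $\delta\in T$ with $x+\delta\in X$. Then take for
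$e_1,e_2$ the elements of index $0$ on the two spokes of $\delta$.
\end{proof}

\begin{lemma}\label{lem:sound}
$\kappa(G(\Z_n,D))>\ell(\tau-1)$.
\end{lemma}

\begin{proof}
Let $S$ be a smallest stopping set, so that $|S|\le\ell P$. Put
$\theta=9\gamma^2P$ and
\[
X=\{x\in\Z_n:|(x+D)\setminus S|\le\theta\}.
\]

\emph{Step 1: $S\subset X+D$.} Fix $s\in S$. For each $d\in D$, the check
$s+d$ has a second neighbor in $S$. So we can fix $d'\in D\setminus\{d\}$ with
$s_d=s+d-d'\in S$. Likewise, for each pair $(d,e)\in D^2$, fix
$e'\in D\setminus\{e\}$ with $s_d+e-e'\in S$. Call the pair \emph{bad} if $e$
is outside the wheel of $d$ and $e'\ne d$.

For a bad pair, the terms of $d-d'+e-e'$ that come from the wheel of $d$ add
up to one of
\[
d,\qquad d-d',\qquad d-e',\qquad d-d'-e' .
\]
In the first and last, the hub variable has coefficient $\pm1$. The other two
are differences of distinct forms. So the linear part of $d-d'+e-e'$ involves
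the wheel of $d$. By Lemma~\ref{lem:generic}, the point $s_d+e-e'$ determines
this linear part, which involves at most four wheels. The point thus leaves at
most $4\gamma$ choices for $d$, and then at most $2\gamma$ choices for $e$
by~\eqref{eq:diff}.

There are consequently at most $8\gamma^2|S|\le8\gamma^2P\ell$ bad pairs, and
some $d$ is the first entry of at most $8\gamma^2P$ of them. For this $d$, all
but at most $8\gamma^2P+\gamma\le\theta$ elements $e$ have $e'=d$, which gives
$s-d'+e\in S$. Hence $s-d'\in X$.

\emph{Step 2: $|X|\le P$ and $|S|>\ell(|X|-1)$.} By~\eqref{eq:diff}, the sets
$x+D$ and $x'+D$ share at most $2\gamma$ points when $x\ne x'$. If $X$ has at
least $j$ elements, where $j\le P+1$, then
\[
|S|\ge j(\ell-\theta)-\gamma j^2\ge j\ell-22\gamma^2P^2>(j-1)\ell .
\]
This excludes $j=P+1$, so we may take $j=|X|$.

\emph{Step 3: $X$ is closed.} Let $x\in X$, and let $T$ belong to the shift
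system. At least $M-\theta>3P$ hubs $d$ of copies of $\Wheel(T)$ satisfy
$x+d\in S$. For each of them, the check $x+2d$ has a second neighbor in $S$.
By Step~1,
\[
x+2d=x'+e+e'\qquad\text{for some } x'\in X,\ e,e'\in D,\ e'\ne d .
\]
Since $|X|\le P$, four hubs give the same $x'$. By Lemma~\ref{lem:generic},
their four sums $2d-e-e'$ have a common linear part. It involves at most three
wheels, so it does not involve the wheel of one of the four hubs, say $d$.

Consider the sum $2d-e-e'$ for this hub. The coefficient of the hub variable
vanishes, so $e$ and $e'$ both lie in the wheel of $d$. As $e'\ne d$, the
element $e'$ lies on a spoke of some $\delta\in T$. The coefficient of
$w_\delta$ vanishes, so $e$ lies on the opposite spoke. The coefficients of
$y_\delta$ and $y'_\delta$ vanish, so both have index $0$. Therefore
$x'-x=2d-e-e'=\delta\in T$.

By Steps~1 and~3, $X$ is non-empty and closed. Thus $|X|\ge\tau$, and Step~2
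completes the proof.
\end{proof}

\begin{lemma}\label{lem:sidon}
In the primitive case, $D$ is a Sidon set.
\end{lemma}

\begin{proof}
We recover $\{d_1,d_2\}$ from the value of $d_1+d_2$. The value determines the
linear part, and the hub variables identify the wheels of the two summands. If
the wheels differ, the linear part splits into those of $d_1$ and $d_2$.
Suppose that the wheels coincide.

If all the variables $w_\delta$ have coefficient zero, then the summands are
both the hub or lie on opposite spokes. A non-zero coefficient of some
$y_\delta$ or $y'_\delta$ identifies $\delta$, and these two coefficients give
the indices. If there is no such coefficient, the sum is $2t$ or $2t-\delta$.
Its value then identifies the pair, because $0\notin T$.

Otherwise, the coefficients of the $w_\delta$ identify the spoke, or hub, of
each summand. Unless both lie on one spoke, the remaining coefficients give
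the indices.

It remains to consider $d_1+d_2=d_3+d_4$ on one spoke, with indices
$i_1,\dots,i_4$. Then
\[
(-2)^{i_1}+(-2)^{i_2}\equiv(-2)^{i_3}+(-2)^{i_4}\pmod n .
\]
After a common cyclic shift, the exponents lie in $[0,3k/4]$. Since
$4\cdot2^{3k/4}<n$, the congruence becomes an equality of integers. Every
integer has a unique expansion in base $-2$ with digits $0$ and $1$. The
non-zero digits of $(-2)^i+(-2)^j$ are in positions $i,j$ if $i\ne j$, and in
positions $i+1,i+2$ if $i=j$. So if the two pairs differ, their indices are
$\{i,i\}$ and $\{i+1,i+2\}$ modulo $k$. But then the two sums differ by
$2g_i-g_{i+1}-g_{i+2}=\pm n/3\ne0$.
\end{proof}

\subsubsection{Combining the Constructions}

\begin{proof}[Proof of Theorem~\ref{th:embed}]
Take $c$ large enough for Lemma~\ref{lem:generic} and for the construction of
$\phi$, and put $\Lambda=\ell|K|f$. Lemmas~\ref{lem:star},
\ref{lem:complete} and~\ref{lem:sound} give
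\[
\Lambda\left(\sigma-\tfrac12\right)-\ell\le\kappa(G(\Z_n,D))\le\Lambda\sigma ,
\]
and $\ell\le\Lambda/6$. Lemma~\ref{lem:sidon} gives the last assertion.
\end{proof}

\subsection{Hardness of Approximation for \minzp}

When cycles of length four are allowed, several circulants can be merged in a
simpler way. Let $D_1,\dots,D_J\subset A$. Let $Q_1,\dots,Q_J$ be disjoint
$M$-element subsets of a Sidon set in $\Z_q$, where $q$ is coprime to $|A|$.
The group $A\times\Z_q$ is cyclic, and we define the \emph{merged circulant}
\[
G^*=G\Big(A\times\Z_q,\ \bigcup_jD_j\times Q_j\Big).
\]
The \emph{layers} of $S\subset A\times\Z_q$ are the sets
$S_y=\{x:(x,y)\in S\}$.

\begin{lemma}\label{lem:layer}
Let $S_y\ne\emptyset$. For all but at most $|S|-1$ elements
$t\in\bigcup_jQ_j$, the following holds. If $t\in Q_j$, then for every
$z\in A$ the check $(z,y+t)$ has as many neighbors in $S$ as the check $z$ of
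$G(A,D_j)$ has in $S_y$. There are no exceptions if $S_y$ is the only
non-empty layer.
\end{lemma}

\begin{proof}
The neighbors in layer $y$ are exactly those described. A neighbor in a layer
$y'\ne y$ requires $y'-y=t-t'$ for some $t'\in\bigcup_jQ_j$. By the Sidon
property, each $y'$ allows this for at most one $t$.
\end{proof}

\begin{theorem}\label{th:zp}
For every $0<\epsilon<1/2$, it is NP-hard to $n^{1/2-\epsilon}$-approximate
\minzp{} on circulants of length $n$.
\end{theorem}

\begin{proof}
We reduce from Clique. Given a graph $(V,E)$ and $3\le r\le|V|$, take an
independent map $\phi:V\to\Z_m$, with $m$ odd and polynomial in $|V|$. Put
\[
\Delta=\{\phi(u)-\phi(v):\{u,v\}\in E\},\qquad
\Delta'=\Z_m\setminus(\Delta\cup\{0\}).
\]
Both sets are symmetric. Call $X\subset\Z_m$ \emph{complete} if all its
non-zero differences lie in $\Delta$.

As in~\cite{cgv}, a complete set of size $r$ exists if and only if a clique of
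size $r$ does. The image of a clique is complete. Conversely, translate a
complete set so that it contains $0$, and write its other elements as
$\phi(u)-\phi(v)$ with $\{u,v\}\in E$. By independence, any two of the ordered
pairs $(u,v)$ agree in one coordinate, and their other coordinates are
adjacent. Pairs that agree pairwise in this way all agree in the same
coordinate, so their vertices form a clique of size $r$.

Let $A=\Z_m\times\Z_2$ and $\iota=(0,1)$, and identify $\delta\in\Z_m$ with
$(\delta,0)$. The list $D_1,\dots,D_J$ consists of
\begin{enumerate}
\item one copy of $\{0,\delta\}$ for each $\delta\in\Delta$;
\item $m$ copies of $\{0,\iota,\delta\}$ for each $\delta\in\Delta'$;
\item $2m^2$ copies of $\{0,\iota\}$;
\item $4m^2+m|\Delta'|-2|\Delta|+4(r-1)$ copies of $\{0\}$.
\end{enumerate}
For $x\in Z\subset A$, let $F_Z(x)$ be the sum of $\Disc_Z(x)$ over the graphs
$G(A,D_j)$. Write $\nu=|(x+\Delta)\cap Z|$ and $\nu'=|(x+\Delta')\cap Z|$. The
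sets of the first kind contribute $4\nu-2|\Delta|$ in total. A set of the
second kind contributes at most $3$. If $Z+\iota=Z$, it contributes $-3$ when
$x-\delta\in Z$, and $1$ otherwise. A set of the third kind contributes $2$
when $x+\iota\in Z$, and $-2$ otherwise. A set of the fourth kind contributes
$-1$.

If $x+\iota\notin Z$, it follows that $F_Z(x)\le4m+2m^2-8m^2<0$. If
$Z+\iota=Z$, then
\[
F_Z(x)=4\big(\nu-(r-1)-m\nu'\big),\qquad\text{and } \nu<m .
\]
Hence $F_Z$ is non-negative throughout a non-empty set $Z$ if and only if
$Z=X\times\Z_2$ for a complete set $X$ with $|X|\ge r$.

Form the merged circulant with $M$ even and with a prime $q>2m$ of size
$O(J^2M^2)$. This is possible because an integer Sidon set stays Sidon modulo
any number greater than twice its largest element. The weight is even, so the
set of all variables is a ZP-trapping set and the minimum is defined.

If there is a clique of size $r$, then Lemma~\ref{lem:layer} gives a
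ZP-trapping set of size $2r$ within one layer. Conversely, let $S$ be a
ZP-trapping set with $|S|\le M/6$. Each exceptional $t$ in
Lemma~\ref{lem:layer} affects at most three checks of a node $(x,y)\in S$, so
\[
|\Disc_S(x,y)-M\,F_{S_y}(x)|\le6(|S|-1)<M .
\]
Thus the integer $F_{S_y}(x)$ is non-negative for all $x\in S_y$, and there is
a clique of size $r$. Since $n=2mq=O(mJ^2M^2)$, the gap $M/(12r)$ exceeds
$n^{1/2-\epsilon}$ when $M$ is a sufficiently large fixed power of $2|V|$.
\end{proof}

\section{Hardness of Approximation Results for Sparse and High-Rate Codes}
\label{sec:sparse}

A square parity-check matrix may define a code with very few codewords. We
next show that the hardness of \minstop{} depends neither on low rate nor on
dense checks.

\begin{theorem}\label{th:sparse}
For every $0<\epsilon<1$, it is NP-hard to
$2^{(\log n)^{1-\epsilon}}$-approximate \minstop{} on each of the following
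classes of circulants of length $n$ and weight at most $n^\epsilon$:
\begin{enumerate}
\item those of length $2^k-1$ that have no cycles of length four;
\item those of prime length;
\item those that define a cyclic code of rate at least $1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first write MMSA as a rule system, which is routine. Given a formula with
$g\ge2$ gates, let $V$ consist of the gates and $g$ copies of each variable.
Arrange the copies of a variable in a cycle, with a rule from each copy to the
next, and let the first copy represent the variable. An AND gate $v$ has a
rule $(v,\{w\})$ for each input $w$. An OR gate $v$ has the rule $(v,W)$,
where $W$ is its set of inputs. Every element $v$ other than the output gate
$o$ also has the rule $(v,\{o\})$.

A non-empty closed set contains $o$, and all copies of the variables of some
satisfying assignment. Conversely, the true gates and the copies of the true
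variables of a satisfying assignment form a closed set. Hence
$g\,\mathrm{OPT}\le\sigma\le2g\,\mathrm{OPT}$.

Apply Theorem~\ref{th:embed} with a length $n_0=\Theta(N^C)$, for a large
constant $C=C(\epsilon)$. The stopping distance lies between
$\Lambda g\,\mathrm{OPT}/3$ and $2\Lambda g\,\mathrm{OPT}$, and the weight is
at most $n_0^\epsilon$. The length is polynomial in the size of the formula.
The first two claims therefore follow from the hardness of MMSA with
$\epsilon/2$ in place of $\epsilon$.

For the third claim, take $n_0$ prime, and let $j$ be least with
$2^j\ge\Lambda N$. Let $Q\subset\Z_q$ be the Singer set, $q=4^j+2^j+1$. We have
$q\le(N\log n_0)^{O(1)}$ with an absolute exponent. So for large $C$, both
$q<n_0$ and $|D||Q|\le n_0^\epsilon$ hold. Let $G^*$ be the merged circulant
defined by $D\times Q$, which has length $n_0q$.

By Lemma~\ref{lem:layer}, a stopping set of $G(\Z_{n_0},D)$ placed in one
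layer is a stopping set of $G^*$. Hence a smallest stopping set $S$ of $G^*$
has size at most $\Lambda N<|Q|$. For any non-empty layer of $S$, some
$t\in Q$ is then not exceptional, so that layer is a stopping set of
$G(\Z_{n_0},D)$. The two stopping distances are therefore equal.

Finally, the matrix of $G^*$ is the Kronecker product of the circulants of $D$
and $Q$. Its rank is at most $n_0(3^j+1)$. The rate is thus at least
$1-(3^j+1)/q$, which exceeds $1-\epsilon$ for large $N$.
\end{proof}

In~\cite{mm}, an LDPC code is required to have bounded degrees. For circulants
one cannot expect NP-hardness in that range, or at any subpolynomial weight.

\begin{proposition}
Suppose that deciding whether $\kappa(G)\le r$ is NP-hard, under many-one
reductions, for circulants of weight at most $\lambda(n)=n^{o(1)}$. Then SAT
instances of size $N$ can be decided by circuits of size $2^{N^{o(1)}}$.
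\end{proposition}

\begin{proof}
The reduction produces a circulant of length $n\le N^{O(1)}$. The triple
$(n,D,r)$, where we may assume $r\le n$, can be written with $N^{o(1)}$ bits.
A circuit computes this triple and looks up the answer in a table.
\end{proof}

\section{Estimation of the Error-Floor}\label{sec:floor}

Let $R(p)$ be the probability that iterative decoding fails on the BEC with
erasure probability $p$. This is the probability that the erased set contains
a stopping set~\cite{di}.

\begin{corollary}
Let $0<\epsilon<1$ and $p=n^{-\epsilon}$. On each of the three classes in
Theorem~\ref{th:sparse}, it is NP-hard to approximate $\log(1/R(p))$ within a
factor $2^{(\log n)^{1-\epsilon}}$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:sparse} with $\epsilon/2$, so that $\ell p\le\sqrt p$. An
inclusion-minimal stopping set can be grown from any of its nodes by
repeatedly taking the first check of degree one and adding a suitable neighbor
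of that check. So there are at most $n\ell^a$ such sets of size $a$. For large
$n$,
\[
p^\kappa\le R(p)\le n\sum_{a\ge\kappa}(\ell p)^a\le2n\,p^{\kappa/2}.
\]
Hence $\kappa/2-2/\epsilon\le\log R(p)/\log p\le\kappa$. An
$\alpha$-approximation of $\log(1/R(p))$ therefore gives an
$O(\alpha)$-approximation of $\kappa$.
\end{proof}

\section{Tractability of Small Trapping Sets}\label{sec:easy}

On the first class of Theorem~\ref{th:sparse}, several trapping set problems
of~\cite{mm} have explicit answers. The argument combines two familiar facts:
the lower bound for graphs without cycles of length four (see~\cite{huang}),
and the observation that a column of a circulant is itself a near-codeword
(see~\cite{vasseur}).

\begin{proposition}\label{pr:easy}
Let $G(\Z_n,D)$ have weight $\ell\ge3$ and no cycles of length four.
\begin{enumerate}
\item For $1\le a\le\ell$, the least $b$ for which an $(a,b)$-trapping set
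exists is $a(\ell-a+1)$.
\item The smallest ZP-trapping set has size $\lceil\ell/2\rceil+1$.
\item If $\ell$ is even, the smallest majority trapping set has size
$\lceil2\ell/3\rceil+1$.
\end{enumerate}
In each case, every subset of $D$ of the appropriate size is optimal.
\end{proposition}

\begin{proof}
Two variables share at most one check. So in a set of size $a$, every node has
at most $a-1$ even checks and at least $\ell-a+1$ checks of degree one, and
there are at most $\binom a2$ even checks in total. A subset $S$ of $D$ attains
all these bounds. Indeed, by the Sidon property, the check $s+d$ has degree
two if $d\in S\setminus\{s\}$, and degree one otherwise.

This proves the first claim. The second follows by solving $a-1\ge\ell-a+1$.
Solving $\binom a2\ge a(\ell-a+1)$ shows that the smallest good set has size
$\lceil2\ell/3\rceil+1$. Both sizes are at most $\ell$. If $\ell$ is even, the
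complement of $S\subset D$ has the same odd checks as $S$, and each even check
of $S$ has $\ell-2>0$ neighbors in the complement. So the complement is good
whenever $S$ is.
\end{proof}

\section{Conclusion}\label{sec:conc}

Up to a polynomial increase in length, cyclic symmetry does not make the
stopping distance easier to compute or to approximate. This remains true for
sparse circulants without cycles of length four, although their smallest
ZP-trapping sets are explicit.

We did not obtain high rate and the absence of cycles of length four at the
same time. The circulants of Theorem~\ref{th:embed} have even weight, so their
codes are non-zero, but we prove no better bound on their dimension. Our
results are also worst-case statements, and say nothing about particular
algebraic families such as the finite-geometry codes. Hardness at constant
rate without cycles of length four is left open, as is the complexity of the
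cover stopping sets of~\cite{mm} on circulants.

\end{document}
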